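# A Sharp Accuracy Floor for Second-Order Trust-Region SQP with Random Models and No Variance Control

Claude

*Autonomous unpublished manuscript*

## Abstract

The TR-SQP-STORM method of Fang, Na, Mahoney and Kolar finds second-order stationary points of equality-constrained stochastic problems. Its estimates may be inaccurate with a small fixed probability $p$, provided that the variance of its function estimates is also controlled. We show that variance control cannot be dropped, and we determine what accuracy remains without it. For every choice of the algorithm's parameters and every $\epsilon$ below a constant multiple of $p$, we construct a problem in three variables on which the method ever reaches a second-order $\epsilon$-stationary point with probability at most $\exp(-\Omega(p\epsilon^{-3}))$. The problem constants are independent of $p$ and $\epsilon$, all derivatives are exact, and the subproblems may be solved exactly. The function errors are state-dependent, unbiased, and at most proportional to the squared trust-region radius. We prove matching bounds under the standard regularity and bounded merit parameter assumptions, when either the derivative estimates are always accurate or the merit parameter dominates the multipliers. Then $O(\epsilon^{-3})$ expected iterations suffice for $\epsilon$ above a constant multiple of $p$, and for $p\le 1/2$ the success probability is at least $\exp(-O(p\epsilon^{-3}))$.

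## 1 Introduction

This paper concerns the problem

$$
\min_{x\in\mathbb R^d} f(x)\quad\text{s.t.}\quad c(x)=0, \tag{1}
$$

where $c:\mathbb R^d\to\mathbb R^m$ is known exactly and $f$ is available only through random estimates.

Trust-region methods with random models tolerate outright failures of the estimates. The unconstrained STORM method [8] converges to first-order stationarity even if, with a small fixed probability $p$ per iteration, its gradient and function estimates are arbitrarily wrong.

The second-order guarantees for STORM-type methods require more. Blanchet et al. [3] also bound the expected error of the function estimates. Fang, Na, Mahoney and Kolar [10], whose TR-SQP-STORM method solves (1), bound the mean squared error by the square of an adaptive *reliability parameter*. With this bound they prove that, almost surely, the radius and the KKT residual tend to zero and the negative curvature tends to zero along a subsequence.

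We ask whether the extra condition is needed. Let $T_\epsilon$ be the first iteration at which the KKT residual and the negative curvature are both at most $\epsilon$. Write $\kappa$ and $C$ for small and large positive constants. Our results are as follows.

**(a) Without variance control, all three conclusions can fail, however small $p$ is.** For each $\epsilon\le\kappa p$ there is an instance with
$$P(T_\epsilon<\infty)\le\exp(-\kappa p\epsilon^{-3})$$
when eigen steps use the exact eigenvector or the exact subproblem solution (Theorem 4.5). On the complementary event, the radius, the KKT residual and the negative curvature stay bounded away from zero. Only function values are ever wrong, with an error law that depends on the current iterate and radius. A variant with bounded iterates takes exponentially long (Corollary 4.6).

**(b) The threshold and the exponent are sharp.** Assume standard regularity and a bounded merit parameter. Assume also that either the derivative estimates are always accurate or the merit parameter dominates the multipliers. Then $\mathbb E[T_\epsilon]\le C\epsilon^{-3}$ for $Cp\le\epsilon\le1$. Moreover, $P(T_\epsilon<\infty)\ge\exp(-Cp\epsilon^{-3})$ for all $\epsilon\le1$ and $p\le1/2$ (Theorem 5.4).

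**(c) The variance bound cannot be relaxed by a factor $C/p$.** The instance with $\epsilon=\kappa p$ satisfies the bound relaxed in this way (Proposition 4.7).

**(d) With accurate derivatives, the floor comes from the constraints.** In that case, for $p$ below a constant, the floor disappears if the constraints are affine or if every trial step is corrected before it is tested (Theorem 5.4). If derivatives can also fail, eigenvector steps have a floor of order at least $p^2$ even with an affine constraint (Proposition 5.6).

The mechanism behind (a) uses two features of TR-SQP-STORM. First, the method tests a step before applying a second-order correction. At radius $\delta$, one wrong function value can therefore create a constraint violation of order $\delta^2$. Second, when the Hessian is of the same size as its negative curvature, the parameter-free radius decomposition removes only a fraction of order $\delta$ of this violation per eigen step.

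Each of the next $\Omega(1/\delta)$ steps thus gains order $\delta^3$ in the merit function from feasibility alone. That gain pays for moving uphill along the constraint surface, and the uphill steps are accepted with exact function values. When $p\gg\delta$, new violation arrives before the old is used up.

### 1.1 Literature review

Bandeira, Scheinberg and Vicente [1] proved second-order convergence with probabilistic models and exact function values. Chen, Menickelly and Scheinberg [8] allowed random function values in the first-order setting. Blanchet et al. [3] obtained expected complexities $O(\epsilon^{-2})$ and $O(\epsilon^{-3})$ for first- and second-order stationarity, and added their bound on the expected error for the latter only. Adaptive variance control appears in the line searches of Paquette and Scheinberg [14] and Na, Anitescu and Kolar [13].

Later analyses admit irreducible noise but keep a tail or moment condition on function values. Second-order bounds are given in [5, 2] for bounded or light-tailed errors. Fang, Lavaei and Na [9] treat trust-region SQP with errors that have a moment of order greater than one. Scheinberg and Xie [15] give first-order bounds for heavy-tailed or boundedly corrupted values. The accuracy floors in these works are set by an irreducible noise level. Our errors are $O(\Delta_k^2)$ and usually zero, and the floor is set by the failure probability. Failure models of this kind also motivate the robust estimators in [12].

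The closest negative result we know is that of Huang and Zhang [11]. They prove non-convergence of probabilistic direct search when good polling directions are too rare. Here the probability of an accurate iteration can be arbitrarily close to one. We know of no earlier example showing that the extra condition in the second-order theory is necessary.

Prescribing an objective near the intended iterates and interpolating between them follows Cartis, Gould and Toint [6, 7]. The role of second-order corrections near saddle points goes back to Byrd, Schnabel and Shultz [4]. Our upper bound adapts the potential functions of [8, 3, 10].

### 1.2 Notation

Norms are Euclidean or spectral. Let $g=\nabla f$, let $G$ be the Jacobian of $c$, and let the columns of $Z$ be an orthonormal basis of $\ker G$. A subscript $k$ means evaluation at $x_k$, and a bar marks an estimate. For the Lagrangian $\mathcal L=f+\lambda^Tc$, set

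$$
\lambda_k=-(G_kG_k^T)^{-1}G_kg_k,\qquad \nabla_x\mathcal L_k=g_k+G_k^T\lambda_k,\qquad \nabla\mathcal L_k=(\nabla_x\mathcal L_k,c_k),
$$

$$
H_k=\nabla^2f_k+\sum_i\lambda_k^i\nabla^2c_k^i,\qquad \tau_k^+=\max\{0,-\lambda_{\min}(Z_k^TH_kZ_k)\}.
$$

The stopping time is

$$
T_\epsilon=\inf\{k\ge0:\ \max\{\|\nabla\mathcal L_k\|,\tau_k^+\}\le\epsilon\}.
$$

The constants $\kappa$ and $C$ may change between occurrences. They never depend on $p$, $\epsilon$ or $k$.

### 1.3 Structure of the paper

Section 2 recalls the method and its assumptions. Section 3 constructs the example, and Section 4 analyzes it. Section 5 proves the matching bounds, and Section 6 concludes.

## 2 Preliminaries

### 2.1 The method

We describe the second-order version of [10, Algorithm 1]. Its parameters satisfy $\eta\in(0,1)$, $\kappa_{fcd}\in(0,1]$, $\gamma,\rho>1$, $r,\kappa_g,\kappa_h>0$, and

$$
0<\Delta_0<\Delta_{\max},\qquad 0<\kappa_f\le\frac{\kappa_{fcd}\eta^3}{16\max\{1,\Delta_{\max}\}}.
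$$

The initial merit and reliability parameters are $\bar\mu_{-1}>0$ and $\bar\epsilon_0>0$. We fix all these values arbitrarily.

**Step 1: Estimation.** Obtain $\bar g_k$ and $\bar\nabla^2f_k$. Form $\bar\lambda_k$, $\bar\nabla\mathcal L_k$, $\bar H_k$ and $\bar\tau_k^+$ from them by the formulas of Section 1.2. The iteration is immediately unsuccessful unless

$$
\max\left\{\frac{\|\bar\nabla\mathcal L_k\|}{\max\{1,\|\bar H_k\|\}},\ \bar\tau_k^+\right\}\ge\eta\Delta_k. \tag{2}
$$

**Step 2: Trial step.** Define

$$
\Pi_k^g=\|\bar\nabla\mathcal L_k\|\min\left\{\Delta_k,\frac{\|\bar\nabla\mathcal L_k\|}{\|\bar H_k\|}\right\},\qquad \Pi_k^e=\bar\tau_k^+\Delta_k(\Delta_k+\|c_k\|).
$$

If $\Pi_k^g\ge\Pi_k^e$, take a *gradient step* and put $\sigma_k=\|\bar\nabla_x\mathcal L_k\|$. Otherwise take an *eigen step* and put $\sigma_k=\bar\tau_k^+$. Split the radius as

$$
(\breve\Delta_k,\tilde\Delta_k)=\Delta_k\,\frac{(\|c_k\|/\|G_k\|,\ \sigma_k/\|\bar H_k\|)}{\big\|(\|c_k\|/\|G_k\|,\ \sigma_k/\|\bar H_k\|)\big\|}. \tag{3}
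$$

The step is $\Delta x_k=\bar\gamma_kv_k+Z_ku_k$, where

$$
v_k=-G_k^T(G_kG_k^T)^{-1}c_k,\qquad \bar\gamma_k=\min\{\breve\Delta_k/\|v_k\|,1\}.
$$

When $c_k=0$, the value of $\bar\gamma_k$ is immaterial. The vector $u_k$ approximately solves

$$
\min_{\|u\|\le\tilde\Delta_k}\ (\bar g_k+\bar\gamma_k\bar H_kv_k)^TZ_ku+\tfrac12u^TZ_k^T\bar H_kZ_ku. \tag{4}
$$

A gradient step must achieve the fraction $\kappa_{fcd}$ of the Cauchy decrease. For eigen steps we consider two rules.

- The *eigenvector rule* takes an eigenvector for the smallest eigenvalue of $Z_k^T\bar H_kZ_k$, of length $\tilde\Delta_k$, with the sign that makes the linear term of (4) nonpositive. It meets the requirements of [10] for every $\kappa_{fcd}$.
- The *exact rule* takes a global minimizer of (4).

**Step 3: Merit parameter.** The merit function is $\mathcal L_\mu=f+\mu\|c\|$. Starting from $\bar\mu_{k-1}$, multiply $\bar\mu_k$ by $\rho$ until

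$$
\mathrm{Pred}_k:=\bar g_k^T\Delta x_k+\tfrac12\Delta x_k^T\bar H_k\Delta x_k-\bar\mu_k\bar\gamma_k\|c_k\|\le-\frac{\kappa_{fcd}}2\max\{\Pi_k^g,\Pi_k^e\}. \tag{5}
$$

**Step 4: Update.** A trial point $x$ is accepted if

$$
\bar f(x)-\bar f_k+\bar\mu_k(\|c(x)\|-\|c_k\|)\le\eta\,\mathrm{Pred}_k. \tag{6}
$$

The method first tests the *uncorrected point* $x_k'=x_k+\Delta x_k$. If this is rejected and $\|c_k\|\le r$, it tests the *corrected point* $x_k''=x_k'+d_k$, where

$$
d_k=-G_k^T(G_kG_k^T)^{-1}R_k,\qquad R_k=c(x_k')-c_k-G_k\Delta x_k.
$$

If a point is accepted, the iteration is *successful*. That point becomes $x_{k+1}$, and $\Delta_{k+1}=\min\{\gamma\Delta_k,\Delta_{\max}\}$. In an unsuccessful iteration, $x_{k+1}=x_k$ and $\Delta_{k+1}=\Delta_k/\gamma$.

Finally, $\bar\epsilon_{k+1}=\gamma\bar\epsilon_k$ if the iteration is successful and $-\mathrm{Pred}_k\ge\bar\epsilon_k$. In all other cases $\bar\epsilon_{k+1}=\bar\epsilon_k/\gamma$.

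We write $D_k(x)=\mathcal L_{\bar\mu_k}(x)-\mathcal L_{\bar\mu_k}(x_k)$ for the true value of the left side of (6).

### 2.2 Random models and assumptions

Let $\mathcal F_{k-1}$ contain all randomness before iteration $k$. The derivative estimates are *accurate* if

$$
\|\bar g_k-g_k\|\le\kappa_g\Delta_k^2,\qquad \|\bar\nabla^2f_k-\nabla^2f_k\|\le\kappa_h\Delta_k. \tag{7}
$$

Let $\mathcal E_k$ be the event that (7) holds and every function estimate requested in iteration $k$ has error at most $\kappa_f\Delta_k^3$.

We stop the method at $T_\epsilon$, so the following assumptions concern the iterations $k<T_\epsilon$.

**Assumption 2.1.** The iterations are well defined, and the iterates and trial points lie in an open convex set $\Omega$. On $\Omega$, the first and second derivatives of $f$ and $c$ are Lipschitz continuous, and $f\ge f_{\inf}$. For positive deterministic constants,

$$
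\|c_k\|\le\kappa_c,\qquad \|g_k\|\le\kappa_{\nabla f},\qquad \kappa_{1,G}I\preceq G_kG_k^T\preceq\kappa_{2,G}I,\qquad \bar\mu_k\le\hat\mu.
$$

**Assumption 2.2.** $P(\mathcal E_k\mid\mathcal F_{k-1})\ge1-p$.

By the *problem constants* we mean $m$, the bounds and Lipschitz constants above, and an upper bound on $f(x_0)-f_{\inf}$.

Both assumptions come from [10], where $p=p_h+p_g+2p_f$. That paper further requires every function estimate in iteration $k$ to satisfy

$$
\mathbb E\big[|\bar f(x)-f(x)|^2\mid\mathcal F_{k-1},\Delta x_k\big]\le\bar\epsilon_k^2. \tag{8}
$$

We do not assume (8). The parameter $\bar\epsilon_k$ has no other role in the method.

## 3 A Problem on Which the Method Climbs

### 3.1 Problem design

Define

$$
a=\frac1\gamma,\quad t=\eta\sqrt\gamma,\quad b=\frac{at}4,\quad \omega=\frac{at}8,\quad \Lambda=\frac{64\gamma^2}{1-\eta},\quad M=\Lambda+\bar\mu_{-1}.
$$

Given a small $\epsilon$, choose the integer $j\ge1$ for which $\delta=\Delta_0\gamma^{-j}$ satisfies

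$$
2\epsilon\le t\delta<2\gamma\epsilon. \tag{9}
$$

Put $N=\lceil\delta^{-3}\rceil$.

**Nodes.** For $n\in\mathbb Z$, let $e_n=(1,0)$ if $n$ is even and $e_n=(0,1)$ if $n$ is odd. The three nodes of *level* $n$ are the points of $\mathbb R^2$ given by

$$
U_0=0,\qquad U_{n+1}=U_n+e_n,\qquad V_n=U_n+ae_n,\qquad W_n=U_n+ae_{n-1}.
$$

Each node $Q$ has a heading $e_Q$, a height $h(Q)$, and one or two successors $Q+\ell e_Q$.

| Node | Heading | Height | Successor at $\ell=1$ | Successor at $\ell=a$ |
|---|---|---|---|---|
| $U_n$ | $e_n$ | $tn$ | $U_{n+1}$ | $V_n$ |
| $V_n$ | $-e_{n-1}$ | $t(n-1)$ | $W_{n-1}$ | none |
| $W_n$ | $-e_{n-1}$ | $t(n-1)$ | $V_{n-1}$ | $U_n$ |

A move to a $U$-node raises the height by $t$, and every other move lowers it by $t$. The headings of a node and of its successors are orthogonal. The nodes are distinct and have coordinates in $\mathbb Z\cup(\mathbb Z+a)$, so they are at least $a_0=\min\{a,1-a\}$ apart.

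**Local pieces.** Near a node $Q$, define

$$
s_Q(y)=1-\|Q+e_Q-y\|,\qquad z_Q(y)=\frac{Q+e_Q-y}{\|Q+e_Q-y\|}.
$$

At levels above $-N$, let $\phi_Q=h(Q)-bs_Q-\frac t2s_Q^2$. Writing $s=s_Q(y)$ and $z=z_Q(y)$, we have

$$
\nabla\phi_Q=-(b+ts)z,\qquad \nabla^2\phi_Q=-t\,zz^T+\frac{b+ts}{1-s}(I-zz^T). \tag{10}
$$

At level $-N$, let $\phi_Q$ be the constant $h(Q)$.

**The objective and constraint.** Fix a smooth cutoff $\zeta$ that equals one for $\|y\|\le a_0/4$ and zero for $\|y\|\ge a_0/3$. Fix a smooth nondecreasing function $\Gamma\ge-2$ that is the identity on $[-1,\infty)$ and has bounded derivatives of orders one to three. Set

$$
\phi(y)=t\,\Gamma(y^{(1)}+y^{(2)}+N)-tN+\sum_{Q:\ \text{level}\,\ge-N}\zeta(y-Q)\big\{\phi_Q(y)-t(y^{(1)}+y^{(2)})\big\}.
$$

The summands have disjoint supports, and $\phi=\phi_Q$ within distance $a_0/4$ of $Q$. Since $|h(Q)-t(Q^{(1)}+Q^{(2)})|\le2t$, the summands and their first three derivatives are uniformly bounded. Hence $\phi\ge-tN-C$, and its derivatives of orders one to three are bounded independently of $N$.

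For $x\in\mathbb R^3$, put $y(x)=(x^{(1)},x^{(2)})/\delta$ and $\psi(x)=\delta^3\phi(y(x))$. Our problem is

$$
c(x)=x^{(3)}+\omega\,(x^{(1)}-x^{(2)})^2,\qquad f(x)=\psi(x)+\Lambda c(x),\qquad x_0=0. \tag{11}
$$

Take $\Omega=\{|x^{(1)}-x^{(2)}|<1,\ |x^{(3)}|<1\}$. On $\Omega$, the function $c$ and the first three derivatives of $f$ and $c$ are bounded independently of $\delta\le1$. Also $1\le GG^T\le1+8\omega^2$, $f(x_0)=0$ and $f\ge-C$.

### 3.2 Random models

For a small constant $w>0$, give each node the rectangular window

$$
\mathcal N_Q=\{Q+\alpha e_Q+\beta e_Q^\perp:\ |\alpha|\le(1-a/2)w,\ |\beta|\le w\},
$$

where $e_Q^\perp$ is a unit vector orthogonal to $e_Q$. Let $q(x)=c(x)/\delta^2$ be the scaled constraint violation. We call $x$ *regular at $Q$* if

$$
y(x)\in\mathcal N_Q\qquad\text{and}\qquad-\sqrt\delta\le q(x)\le2\omega.
$$

The starting point is regular at $U_0$.

Let $\xi_k,\xi_k'$, $k\ge0$, be independent random variables. Each equals $1$ with probability $p/4$, equals $-1$ with probability $p/4$, and is zero otherwise. All estimates are exact, with two exceptions that apply only when $\Delta_k=\delta$.

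- If $q_k\le\omega/2$, then $\bar f(x_k')=f(x_k')+2M\omega\delta^2\xi_k$.
- If $q_k\ge\omega/4$ and $y(x_k)$ lies in the window of a $W$-node, then $\bar f(x_k'')=f(x_k'')+2M\omega\delta^2\xi_k'$.

The errors are conditionally symmetric and bounded by $2M\omega\Delta_k^2$. Assumption 2.2 holds because $P(\xi_k=\xi_k'=0)\ge1-p$.

## 4 Non-Convergence Analysis

In this section, constants depend only on the algorithm's parameters. We first choose $w$ small and then require $\delta$ to be small. The symbol $o(1)$ denotes a quantity that tends to zero with $\delta$ for fixed $w$, uniformly over nodes and regular points. We write $A\approx B$ for $|A-B|\le Cw+o(1)$, with $C$ independent of $w$.

We take $w$ small enough that $\sqrt2\,w<a_0/4$ and $|ts_Q|\le b/2$ on $\mathcal N_Q$. Then the eigenvalues in (10) are $-t$ and a number in $(0,t/2)$.

### 4.1 Fundamental lemmas

The first lemma shows that the right-angle turns keep small position errors from accumulating.

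**Lemma 4.1.** For small $w$, if $Q'=Q+\ell e_Q$ is a successor of $Q$ and $y\in\mathcal N_Q$, then the ball of radius $aw/4$ about $y+\ell z_Q(y)$ lies in $\mathcal N_{Q'}$.

*Proof.* At $Q$, the field $z_Q$ has value $e_Q$ and Jacobian $-(I-e_Qe_Q^T)$. For $y=Q+\alpha e_Q+\beta e_Q^\perp$, this gives

$$
y+\ell z_Q(y)=Q'+\alpha e_Q+(1-\ell)\beta e_Q^\perp+O(w^2).
$$

Since $e_{Q'}=\pm e_Q^\perp$, the window at $Q'$ has half-width $w$ along $e_Q$ and $(1-a/2)w$ along $e_Q^\perp$. We have $|\alpha|\le(1-a/2)w$ and $|(1-\ell)\beta|\le(1-a)w$. Both coordinates therefore have margin $aw/2$, and half of it absorbs the $O(w^2)$ term. ∎

The next lemma computes one iteration from a regular point.

**Lemma 4.2.** Let $x_k$ be regular at a node $Q$ of level above $-N$, and let $\bar\mu_{k-1}=\bar\mu_{-1}$.

(a) We have $\tau_k^+=(t+o(1))\delta>\epsilon$ and $\|\nabla\mathcal L_k\|\ge b\delta^2/4$. Test (2) holds if $\Delta_k\le\delta$ and fails if $\Delta_k\ge\gamma\delta$.

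(b) Suppose $\Delta_k=\ell\delta$ and $Q'=Q+\ell e_Q$ is a successor. Then an eigen step is taken and $\bar\gamma_k=(\ell+o(1))\delta$. Under either rule, $\bar\mu_k=\bar\mu_{-1}$, both $y(x_k')$ and $y(x_k'')$ lie in $\mathcal N_{Q'}$, and

$$
\mathrm{Pred}_k/\delta^3\approx-b\ell-t\ell^2/2-M\ell q_k, \tag{12}
$$

$$
q(x_k')\approx q_k+\omega\ell^2,\qquad D_k(x_k')/\delta^2\approx M\omega\ell^2, \tag{13}
$$

$$
q(x_k'')=(1-\bar\gamma_k)q_k+O(\delta^2),\qquad D_k(x_k'')/\delta^3\approx h(Q')-h(Q)-M\ell q_k. \tag{14}
$$

*Proof.* Evaluate $s=s_Q$, $z=z_Q$ and the derivatives of $\phi$ at $y(x_k)$.

*Derivatives.* All windows lie in the strip $|y^{(1)}-y^{(2)}|\le3$. Thus $G_k=(0,0,1)+O(\delta)$, and we may choose $Z_k$ within $O(\delta)$ of the first two coordinate vectors. Since $\nabla\psi=\delta^2(\nabla\phi,0)$, we get $\lambda_k=-\Lambda+O(\delta^3)$. It follows that

$$
\nabla_x\mathcal L_k=\delta^2(\nabla\phi,0)+O(\delta^3),\qquad H_k=\delta\,\mathrm{diag}(\nabla^2\phi,0)+O(\delta^3).
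$$

By (10), both $\|H_k\|$ and $\tau_k^+$ equal $(t+o(1))\delta$, and

$$
b/2-o(1)\le\|\nabla\mathcal L_k\|/\delta^2\le3b/2+2\omega+o(1)=5at/8+o(1).
$$

Together with (9) and $\eta<t<\eta\gamma$, this proves (a).

*The step.* The same estimates give

$$
\Pi_k^g\le\|\nabla\mathcal L_k\|^2/\|H_k\|\le\big(\tfrac{25}{64}a^2t+o(1)\big)\delta^3,\qquad \Pi_k^e=(t\ell^2+o(1))\delta^3.
$$

As $\ell\ge a$, an eigen step is selected. With one constraint, $\|v_k\|=|c_k|/\|G_k\|$. Since $\tau_k^+/\|H_k\|=1+o(1)$ and $c_k=O(\delta^2)$, formula (3) shows that $\tilde\Delta_k$ and $\bar\gamma_k$ both equal $(\ell+o(1))\delta$. In particular, $\bar\gamma_kv_k=O(\delta^3)$.

Substitute $u=\tilde\Delta_k\hat u$ in (4) and divide by $\delta^3$. Uniformly on the unit ball, the resulting objective is within $o(1)$ of

$$
F(\hat u)=\ell\,\nabla\phi^T\hat u+\tfrac12\ell^2\,\hat u^T\nabla^2\phi\,\hat u.
$$

By (10), on that ball

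$$
F(\hat u)-F(z)\ge\ell(b+ts)(1-z^T\hat u)\ge\tfrac{ab}4\|\hat u-z\|^2.
$$

The exact rule therefore gives $\hat u=z+o(1)$. So does the eigenvector rule, because the spectral gap in (10) exceeds $t$ and the bound $\nabla\phi^Tz\le-b/2$ fixes the sign. Hence

$$
\Delta x_k=\ell\delta\{(z,0)+o(1)\}.
$$

We have $G_k\Delta x_k=-\bar\gamma_kc_k$ and $|q_k|=q_k+o(1)$. Substituting these facts in the definition of $\mathrm{Pred}_k$ gives (12). The term $b\ell\ge ab$ in (12) is a fixed margin, so (5) holds without an increase of the merit parameter.

*The trial points.* Since $c$ is quadratic and $z=e_Q+O(w)$,

$$
R_k=\omega(\Delta x_k^{(1)}-\Delta x_k^{(2)})^2,\qquad R_k/\delta^2\approx\omega\ell^2.
$$

The first two coordinates of $d_k=-G_k^TR_k/\|G_k\|^2$ are $O(\delta^3)$, and $G_kd_k=-R_k$. Consequently,

$$
c(x_k')=(1-\bar\gamma_k)c_k+R_k,\qquad c(x_k'')=(1-\bar\gamma_k)c_k+O(\delta^4).
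$$

Both trial points have $y$-coordinate $y(x_k)+\ell z+o(1)$, which lies in $\mathcal N_{Q'}$ by Lemma 4.1. On each window, $\phi$ is within $O(w)$ of the height of its node. Inserting these estimates in $\mathcal L_{\bar\mu_k}=\psi+\Lambda c+\bar\mu_{-1}|c|$ gives (13) and (14). ∎

By part (a), the first $j$ iterations only reduce the radius to $\delta$. We group the later iterations into consecutive pairs, called *rounds*.

At a regular point of level $-N$, the function $\psi$ is locally constant. There $\nabla_x\mathcal L_k=0$, $H_k=0$ and $|c_k|\le2\omega\delta^2\le\epsilon$, so the method stops. The next lemma describes the rounds up to that time.

**Lemma 4.3.** Suppose a round starts at iteration $k$ in the setting of Lemma 4.2, with $\Delta_k=\delta$. Then it makes exactly one move, to a regular point at a successor of $Q$. Unless the method stops, it ends with radius $\delta$. The new scaled violation $q^+$ satisfies $q^+\ge q_k-3\omega\delta$. Moreover:

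(a) If $q_k\le\omega/2$ and $\xi_k=-1$, then $q^+\ge\omega/2$.

(b) If $Q=U_n$ and $q_k\ge\omega/4$, the move is to $U_{n+1}$.

(c) If $Q=W_n$, $q_k\ge\omega/4$ and $(\xi_k,\xi_k')=(0,1)$, the move is to $U_n$.

*Proof.* We distinguish two cases.

**Case 1: $q_k\le\omega/2$ and $\xi_k=-1$.** By (13), the left side of (6) at $x_k'$, divided by $\delta^2$, is $\approx-M\omega$. Since $\mathrm{Pred}_k=O(\delta^3)$, this point is accepted. The move has $\ell=1$, and $q^+\approx q_k+\omega$. Thus $\max\{q_k,\omega/2\}\le q^+\le2\omega$.

**Case 2: all other situations.** By (13), every uncorrected point tested in the round has a positive estimated merit change and is rejected. The correction is triggered because $|c_k|\le r$. By (12) and (14),

$$
\frac{D_k(x_k'')-\eta\,\mathrm{Pred}_k}{\delta^3}\approx h(Q')-h(Q)+\eta\Big(b\ell+\frac{t\ell^2}2\Big)-(1-\eta)M\ell q_k. \tag{15}
$$

The same formula applies to the second iteration of the round if the first is unsuccessful. Our constants satisfy $b\ell+t\ell^2/2\le3t/4$ and $(1-\eta)M\ell\omega/4\ge2t$. So the right side of (15) is at most $-t/4+o(1)$ for every downward move, and also for every upward move when $q_k\ge\omega/4$. These moves are accepted when the estimate is exact or too low. This leaves the following possibilities.

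- At $V_n$, the move with $\ell=1$ is accepted.
- At $U_n$, the move with $\ell=1$ can be rejected only if $q_k<\omega/4$. The next iteration is then exact, has radius $a\delta$, and accepts the downward move to $V_n$.
- At $W_n$, the move with $\ell=1$ is accepted unless $q_k\ge\omega/4$ and $\xi_k'=1$. In that event the error $2M\omega\delta^2$ forces a rejection. The next iteration is exact and accepts the upward move to $U_n$.

Each time, $q^+=(1-\bar\gamma)q_k+O(\delta^2)$ with $a\delta/2\le\bar\gamma\le5\delta/4$. The factor $1-\bar\gamma$ moves both endpoints of $[-\sqrt\delta,2\omega]$ inward by at least $a\delta^{3/2}/2$, which dominates the remainder. Thus the new point is regular, and $q^+\ge q_k-3\omega\delta$.

It remains to check the radius in both cases. A first iteration that succeeds is followed by a failure of (2) at radius $\gamma\delta$. A first iteration that fails is followed by a success at radius $a\delta$. Either way, the radius returns to $\delta$. ∎

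By induction, all iterates up to $T_\epsilon$ are regular, and $T_\epsilon$ is exactly the first time the level equals $-N$. The iterates and trial points lie in $\Omega$, and the merit parameter is constant. Assumption 2.1 therefore holds with constants independent of $p$ and $\epsilon$.

We now divide the rounds into consecutive *blocks* of $L=2\lfloor1/(72\delta)\rfloor$ rounds. Attach to each round the pair $(\xi_k,\xi_k')$ of its first iteration. Call a block *good* if it contains

- a round with $\xi_k=-1$, and
- both an odd-numbered and an even-numbered round with $(\xi_k,\xi_k')=(0,1)$.

Otherwise call it *bad*. This definition involves only the noise variables, so different blocks are independent.

**Lemma 4.4.** If blocks $i$ and $i+1$ are good and the method has not stopped by their end, then the level rises by $L$ during block $i+2$.

*Proof.* Take a round of block $i$ with $\xi_k=-1$. By Lemma 4.3(a), $q\ge\omega/2$ at its start or at its end. Over $3L$ rounds, $q$ loses at most $9L\omega\delta\le\omega/4$. Hence $q\ge\omega/4$ throughout blocks $i+1$ and $i+2$. By Lemma 4.3(b), once a $U$-node is reached in these blocks, every remaining round moves up one level to another $U$-node.

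Until a $U$-node is reached, the rounds start alternately at $V$-nodes and $W$-nodes. Block $i+1$ has a round of each parity with the pair $(0,1)$. By Lemma 4.3(c), a $U$-node is therefore reached by the end of that block. ∎

### 4.2 Global non-convergence

We can now state the main lower bound.

**Theorem 4.5 (Accuracy floor).** Fix any admissible parameters, and let eigen steps follow the eigenvector rule or the exact rule. There is $\kappa>0$ such that the following holds for all $p\in(0,1]$ and $0<\epsilon\le\kappa p$.

The instance of Section 3 satisfies Assumptions 2.1 and 2.2, with problem constants independent of $p$ and $\epsilon$. Its derivative estimates are exact, its merit parameter is constant, and

$$
P(T_\epsilon<\infty)\le\exp(-\kappa p\epsilon^{-3}).
$$

On the event $\{T_\epsilon=\infty\}$,

$$
\tau_k^+>\epsilon,\qquad\|\nabla\mathcal L_k\|\ge\kappa\epsilon^2,\qquad\Delta_k\ge\kappa\epsilon\qquad\text{for all }k,
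$$

and $f(x_k)\to+\infty$ almost surely.

*Proof.* Choose $\kappa$ small enough that the preceding lemmas apply, $pL\ge256$, and $N\ge6L$. The assumptions and the three lower bounds follow from Lemmas 4.2 and 4.3 and from (9).

A block is bad with probability at most

$$
(1-p/4)^L+2(1-p/8)^{L/2}\le3e^{-pL/16}.
$$

Let $B_n$ count the bad blocks among the first $n$. A union bound over subsets gives

$$
P(B_n\ge n/8)\le2^n(3e^{-pL/16})^{n/8}\le e^{-pLn/256}. \tag{16}
$$

Summing this geometric bound, we obtain

$$
P(B_n\ge n/8\text{ for some }n\ge N/L-2)\le2e^{-p(N-2L)/256}\le e^{-pN/512}. \tag{17}
$$

Suppose the method has not stopped after $n$ blocks. By Lemma 4.4, all but at most $2+2B_n$ of them raise the level by $L$. No block lowers it by more than $L$. The level is therefore at least

$$
L(n-4B_n-4). \tag{18}
$$

If the method stops in block $n+1$, then $(n+1)L\ge N$ and $-N\ge L(n-4B_n-5)$. The second inequality forces $B_n\ge n/4$. Thus (17) bounds $P(T_\epsilon<\infty)$, and $N\ge(t/(2\gamma\epsilon))^3$ gives the stated estimate.

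Finally, (16) and the Borel–Cantelli lemma show that $B_n<n/8$ for all large $n$, almost surely. On $\{T_\epsilon=\infty\}$, the level then tends to infinity by (18). At a regular point of level $n$ we have $f=t\delta^3n+O(\delta^2)$, so $f(x_k)\to+\infty$. ∎

On $\{T_\epsilon=\infty\}$ the assumptions hold at every iteration. We make no claim about iterations after a finite $T_\epsilon$.

The iterates in Theorem 4.5 are unbounded. If we confine them, the running time is still exponential.

**Corollary 4.6.** In the setting of Theorem 4.5, there is a modified instance that also has exact derivatives and satisfies Assumptions 2.1 and 2.2 with uniform constants. Its iterates up to $T_\epsilon$ satisfy $\|x_k\|\le C\epsilon^{-2}$ and $|f(x_k)|\le C$, and

$$
P(T_\epsilon\le k)\le k\exp(-\kappa p\epsilon^{-3})\qquad\text{for all }k\ge1.
$$

*Proof.* Change $h(U_1)$ to $2M\omega$, and make all estimates exact when $y(x_k)\in\mathcal N_{U_0}$. For the move from $U_0$ to $U_1$, the right side of (15) is now at least $\eta t/2$. Every round starting at $U_0$ therefore moves to $V_0$. Other rounds are unchanged, so the level stays in $[-N,0]$. This gives the two bounds on the iterates.

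Suppose $T_\epsilon\le k$. Let $i\le k$ be the last block containing a round that starts at $U_0$, and let the method stop in block $i+n+1$. The level after block $i$ is at least $-L$, so $n\ge N/L-2$.

Lemma 4.4 applies within the $n$ intermediate blocks. If $B$ of them are bad, then $-N\ge L(n-4B-6)$, and so $B\ge n/4$. For each fixed $i$, the shifted version of (17) bounds the probability of this event. Summing over $i\le k$ completes the proof. ∎

### 4.3 Reliability parameter behavior

The example violates (8), so it does not contradict [10]. We next bound the size of the violation.

**Proposition 4.7.** In Theorem 4.5, every function estimate at an iteration $k<T_\epsilon$ satisfies

$$
\mathbb E\big[|\bar f(x)-f(x)|^2\mid\mathcal F_{k-1},\Delta x_k\big]\le Cp\epsilon^{-2}\,\bar\epsilon_k^2.
$$

In particular, for $\epsilon=\kappa p$, condition (8) holds with its right side multiplied by $C/p$.

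*Proof.* The cap $\Delta_{\max}$ is never active. The ratio $\bar\epsilon_k/\Delta_k$ therefore changes only in successful iterations with $\bar\epsilon_k>-\mathrm{Pred}_k$, where it is multiplied by $a^2$. In such an iteration $\Delta_k\le\delta$, and (12) gives $-\mathrm{Pred}_k\ge a^2t\delta^3/2$. Hence, for small $\delta$,

$$
\bar\epsilon_k/\Delta_k\ge\min\{\bar\epsilon_0/\Delta_0,\ a^4t\delta^2/2\}=a^4t\delta^2/2.
$$

Errors occur only when $\Delta_k=\delta$, and their second moment is at most $2pM^2\omega^2\delta^4$. The claim follows from (9). ∎

**Remark 4.8.** The analysis in [10] uses (8) only through Hölder's inequality. It bounds the expected error on $\mathcal E_k^c$ by a multiple of $\sqrt p\,\bar\epsilon_k$, and needs this to be a small fraction of $\bar\epsilon_k$. That step still works if the right side of (8) is multiplied by $\kappa/p$ with $\kappa$ small. Proposition 4.7 shows that this order of slack cannot be improved.

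## 5 Matching Convergence Analysis

We return to a general problem (1). Constants may now also depend on the problem constants. In Sections 5.1 and 5.2, the upper bounds hold for any subproblem solver. We need one further assumption to limit the damage done by a wrong step.

**Assumption 5.1.** One of the following holds for all $k<T_\epsilon$:

(i) the derivative estimates satisfy (7);

(ii) $\bar\mu_k\ge\|\lambda_k\|$.

Under (ii), all estimates may be wrong on $\mathcal E_k^c$. The example of Section 3 satisfies (i). It also satisfies (ii) when $\bar\mu_{-1}\ge\Lambda+1$, so a large merit parameter does not remove the floor.

### 5.1 Fundamental lemmas

The first lemma collects estimates from [10, Section 4.1]. We include a proof because we use them before the merit parameter has stabilized.

**Lemma 5.2.** Under Assumption 2.1 and (7), we have $\|\bar H_k\|\le C$, $\|\bar\nabla\mathcal L_k-\nabla\mathcal L_k\|\le C\Delta_k^2$, and $|\bar\tau_k^+-\tau_k^+|\le C\Delta_k$. For the trial points that are computed,

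$$
|D_k(x_k')-\mathrm{Pred}_k|\le C\Delta_k^2,\qquad|D_k(x_k'')-\mathrm{Pred}_k|\le C\Delta_k^3. \tag{19}
$$

*Proof.* The multiplier $\lambda_k$ is bounded, and (7) gives $\bar\lambda_k-\lambda_k=O(\Delta_k^2)$. Thus $\bar H_k-H_k=O(\Delta_k)$, and the first three claims follow. Since $\|\Delta x_k\|\le\Delta_k$, first-order expansions of $f$ and $c$ give the first bound in (19).

For the second bound, note that $R_k^i=\frac12\Delta x_k^T\nabla^2c_k^i\Delta x_k+O(\Delta_k^3)$ and $d_k=O(\Delta_k^2)$. Also $G_kd_k=-R_k$ and $g_k^Td_k=\lambda_k^TR_k$. Therefore

$$
c(x_k'')=(1-\bar\gamma_k)c_k+O(\Delta_k^3),\qquad f(x_k'')=f_k+g_k^T\Delta x_k+\tfrac12\Delta x_k^TH_k\Delta x_k+O(\Delta_k^3).
$$

Replacing $g_k$ and $H_k$ by their estimates changes the last expression by $O(\Delta_k^3)$. ∎

The next lemma compares the gain in an accurate iteration with the loss in an arbitrary one. For a constant $K$, put

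$$
J_k=\|\nabla\mathcal L_k\|\,\Delta_k\,\mathbf 1\{\|\nabla\mathcal L_k\|\ge K\Delta_k\}.
$$

**Lemma 5.3.** Under Assumptions 2.1 and 5.1, there are constants $K\ge1/\Delta_0$ and $\kappa_0>0$ such that the following hold for $k<T_\epsilon$.

(a) On $\mathcal E_k$, if $\max\{\|\nabla\mathcal L_k\|,\tau_k^+\}\ge K\Delta_k$, the iteration is successful.

(b) On $\mathcal E_k$, a successful iteration has $D_k(x_{k+1})\le-\kappa_0(\Delta_k^3+J_k)$.

(c) In every iteration, $D_k(x_{k+1})\le J_k+C\Delta_k^2$.

*Proof.* (a) Take $K$ large. Lemma 5.2 shows that (2) holds. On $\mathcal E_k$, the bounds (19) also hold for the estimated merit changes, with a larger $C$.

If $\|\nabla\mathcal L_k\|\ge K\Delta_k$, then (5) gives

$$
-\mathrm{Pred}_k\ge\tfrac14\kappa_{fcd}\|\nabla\mathcal L_k\|\Delta_k\ge\tfrac14\kappa_{fcd}K\Delta_k^2, \tag{20}
$$

so $x_k'$ is accepted. If $\tau_k^+\ge K\Delta_k$, then

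$$
-\mathrm{Pred}_k\ge\tfrac14\kappa_{fcd}K\Delta_k^2(\Delta_k+\|c_k\|).
$$

When $\|c_k\|>r$, the first bound in (19) shows that $x_k'$ is accepted. When $\|c_k\|\le r$, the second shows that $x_k''$ is accepted if $x_k'$ is not.

(b) Conditions (2) and (5) imply

$$
-\mathrm{Pred}_k\ge\frac{\kappa_{fcd}\eta^2}{2\max\{1,\Delta_{\max}\}}\Delta_k^3. \tag{21}
$$

The two function errors in (6) add up to at most $2\kappa_f\Delta_k^3\le\frac\eta4|\mathrm{Pred}_k|$. Thus $D_k(x_{k+1})\le\frac34\eta\,\mathrm{Pred}_k$. Combine this with (21), and with (20) when $J_k>0$.

(c) Only successful iterations need attention. Under (i), use (19) and $\mathrm{Pred}_k\le0$. Under (ii), use

$$
g_k^T\Delta x_k=\bar\gamma_k\lambda_k^Tc_k+(\nabla_x\mathcal L_k)^TZ_ku_k
$$

and $d_k=O(\Delta_k^2)$, neither of which needs accurate estimates. They give

$$
D_k(x_{k+1})\le\bar\gamma_k(\|\lambda_k\|-\bar\mu_k)\|c_k\|+\|\nabla\mathcal L_k\|\Delta_k+C\Delta_k^2\le J_k+(K+C)\Delta_k^2.\qquad∎
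$$

### 5.2 The sharp threshold

A wrong step can lose order $\Delta_k^2$, while an accurate step gains at least order $\Delta_k^3$. The following theorem balances the two.

**Theorem 5.4 (Guarantees without variance control).** Under Assumptions 2.1, 2.2 and 5.1, there is a constant $C$ such that the following hold for $\epsilon\in(0,1]$.

(a) If $\epsilon\ge Cp$, then $\mathbb E[T_\epsilon]\le C\epsilon^{-3}$.

(b) If $p\le1/2$, then $P(T_\epsilon\le C\epsilon^{-3})\ge\exp(-Cp\epsilon^{-3})$.

(c) Suppose Assumption 5.1(i) holds. Suppose also that $c$ is affine, or that Step 4 is changed to test only $x_k''$, whatever the value of $\|c_k\|$. If $p\le1/C$, then $\mathbb E[T_\epsilon]\le C\epsilon^{-3}$, with no relation between $\epsilon$ and $p$.

*Proof.* We may assume $T_\epsilon>0$. Define

$$
\nu=\frac{\kappa_0}{\gamma^3},\qquad \nu'=\frac\nu2(1-\gamma^{-3}),\qquad \Delta_*=\frac{\epsilon}{\gamma K},\qquad \hat\Delta_k=\max\{\Delta_k,\Delta_*\},
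$$

and let $Y_k=\max\{0,\log_\gamma(\gamma\Delta_*/\Delta_k)\}$. Consider the potential

$$
\Phi_k=\mathcal L_{\bar\mu_{k-1}}(x_k)-f_{\inf}+(\hat\mu-\bar\mu_{k-1})\kappa_c+\nu\Delta_k^3+\nu'\Delta_*^3Y_k.
$$

It is nonnegative for $k\le T_\epsilon$. Since $\gamma\Delta_*\le\Delta_0$, we have $Y_0=0$ and $\Phi_0\le C$. Because $\|c_k\|\le\kappa_c$, raising the merit parameter cannot increase the potential. So for $k<T_\epsilon$,

$$
\Phi_{k+1}-\Phi_k\le D_k(x_{k+1})+\nu(\Delta_{k+1}^3-\Delta_k^3)+\nu'\Delta_*^3(Y_{k+1}-Y_k). \tag{22}
$$

On $\mathcal E_k$, the first two terms on the right add up to at most $-2\nu'\Delta_k^3-\kappa_0J_k$. For a successful iteration this follows from Lemma 5.3(b). For an unsuccessful one it follows from the radius update, since $J_k=0$ by Lemma 5.3(a).

We always have $Y_{k+1}-Y_k\le1$. If $\mathcal E_k$ holds and $\Delta_k\le\Delta_*$, then Lemma 5.3(a) gives $\Delta_{k+1}=\gamma\Delta_k$, so $Y_{k+1}-Y_k=-1$. Considering $\Delta_k\le\Delta_*$ and $\Delta_k>\Delta_*$ separately, we find

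$$
\Phi_{k+1}-\Phi_k\le-\nu'\hat\Delta_k^3-\kappa_0J_k\qquad\text{on }\mathcal E_k. \tag{23}
$$

In every iteration, Lemma 5.3(c) and $\hat\Delta_k\le\Delta_{\max}$ give, for a constant $C_1$,

$$
\Phi_{k+1}-\Phi_k\le J_k+C_1\hat\Delta_k^2. \tag{24}
$$

(a) For large $C$, the condition $Cp\le\epsilon\le1$ implies

$$
p\le\min\{1/2,\ \kappa_0/2,\ \nu'\Delta_*/(4C_1)\}.
$$

Both $J_k$ and $\hat\Delta_k$ are $\mathcal F_{k-1}$-measurable. On $\{k<T_\epsilon\}$, (23) and (24) therefore yield

$$
\mathbb E[\Phi_{k+1}-\Phi_k\mid\mathcal F_{k-1}]\le-(1-p)(\nu'\hat\Delta_k^3+\kappa_0J_k)+p(J_k+C_1\hat\Delta_k^2)\le-\tfrac14\nu'\Delta_*^3.
$$

Summing gives $\mathbb E[\min\{T_\epsilon,n\}]\le4\Phi_0/(\nu'\Delta_*^3)$ for every $n$. Let $n\to\infty$.

(b) Put $n=\lfloor\Phi_0/(\nu'\Delta_*^3)\rfloor+1\le C\epsilon^{-3}$. With probability at least $(1-p)^n\ge e^{-2pn}$, the event $\mathcal E_k$ occurs for all $k<\min\{T_\epsilon,n\}$. In that case $T_\epsilon<n$, since otherwise (23) would give $\Phi_n<0$.

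(c) If $c$ is affine, then $x_k'=x_k''$. So in both settings every tested point obeys the cubic bound in (19). Parts (a) and (b) of Lemma 5.3 remain valid, and part (c) improves to $D_k(x_{k+1})\le C\Delta_k^3$. By (22), the right side of (24) can be replaced by $C_1\hat\Delta_k^3$ for a new constant $C_1$. The argument for (a) now needs only $p\le\min\{1/2,\nu'/(4C_1)\}$. ∎

Theorems 4.5 and 5.4 together determine the worst case.

**Corollary 5.5 (Sharp threshold).** Fix the algorithm's parameters and one of the two eigen step rules. Fix problem constants that admit the instances of Section 3. Let $S(p,\epsilon)$ be the infimum of $P(T_\epsilon<\infty)$ over all instances that satisfy Assumptions 2.1, 2.2 and 5.1 with these constants. For $p\in(0,1/2]$ and $\epsilon\in(0,1]$,

$$
S(p,\epsilon)=1\quad\text{if }\epsilon\ge Cp,\qquad\qquad e^{-Cp\epsilon^{-3}}\le S(p,\epsilon)\le e^{-\kappa p\epsilon^{-3}}\quad\text{if }\epsilon\le\kappa p.
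$$

Below the threshold, the worst-case chance of ever succeeding has the same exponential order as the chance that the first $\epsilon^{-3}$ iterations contain no failure at all.

### 5.3 Inaccurate derivatives

Our last result shows that Assumption 5.1(i) cannot be replaced by 5.1(ii) in Theorem 5.4(c).

**Proposition 5.6.** Let eigen steps follow the eigenvector rule, and let gradient steps use the Cauchy point. For $p\in(0,1]$ and $0<\epsilon\le\kappa p^2$, there is an instance in $\mathbb R^3$ with $c(x)=x^{(3)}$ for which

$$
P(T_\epsilon<\infty)\le\exp(-\kappa\epsilon^{-5/2}).
$$

It satisfies Assumptions 2.1, 2.2 and 5.1(ii), with problem constants independent of $p$ and $\epsilon$.

*Proof.* Take $t$, $\delta$ and $\Gamma$ from Section 3. Put $b_1=t\delta^2/(1-\eta)$, $b_2=\sqrt{t\delta^3}/2$, and $X(x)=b_2x^{(2)}-b_1x^{(1)}$. Let $x_0=0$ and

$$
f(x)=\frac{t\delta^3}{4\pi^2}\cos\frac{2\pi x^{(1)}}\delta+\Gamma(X(x))+\frac12(x^{(3)})^2.
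$$

Whenever $\Delta_k=\delta$, independently with probability $p$, return the values and derivatives of $-x^{(2)}+\frac12(x^{(3)})^2$ in place of those of $f$. All other estimates are exact.

Every iterate is feasible, so $\lambda_k=0$ and $\tilde\Delta_k=\Delta_k$. Also $\|\bar H_k\|\ge1$, and both step types satisfy (5) without a change of the merit parameter. The function $f$ is bounded below, and its first three derivatives are uniformly bounded for $|x^{(3)}|<1$. The assumptions follow.

Suppose $x_k^{(1)}\in\delta\mathbb Z$ and $X(x_k)>-1/2$. Then

$$
g_k=(-b_1,b_2,0),\qquad H_k=\mathrm{diag}(-t\delta,0,1),\qquad \tau_k^+=t\delta>\epsilon,\qquad \|g_k\|^2<t\delta^3.
$$

Test (2) fails at radii of at least $\gamma\delta$. At radius $\delta$, an exact iteration takes the eigen step $(\delta,0,0)$. Its ratio of actual to predicted change is $2/(3-\eta)\ge\eta$, so it is accepted. A corrupted iteration takes the step $(0,\delta,0)$ and accepts it with estimated ratio one.

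Thus $x_k^{(1)}$ stays in $\delta\mathbb Z$. Until it falls to $-1/2$, the quantity $X$ performs a random walk with increment $b_2\delta$ with probability $p$, and $-b_1\delta$ otherwise. Since $b_1/b_2=O(\sqrt\epsilon)$, a small $\kappa$ ensures $b_1/b_2\le p/2$. Then

$$
pe^{-1}+(1-p)e^{b_1/b_2}\le(1-p/2)e^{p/2}\le1,
$$

so $\exp(-X/(b_2\delta))$ is a supermartingale along the walk. By the maximal inequality, $X$ ever falls to $-1/2$ with probability at most $\exp(-1/(2b_2\delta))\le\exp(-\kappa\epsilon^{-5/2})$. ∎

## 6 Conclusion

Variance control cannot be removed from the second-order theory of TR-SQP-STORM. Under the assumptions of Corollary 5.5, a failure probability $p$ limits the guaranteed accuracy to order $p$. Below that level, the worst-case probability of ever succeeding is $\exp(-\Theta(p\epsilon^{-3}))$. Rare, unbiased, state-dependent errors in function values are enough to cause this. When the derivatives are always accurate, correcting every step before testing it removes the floor.

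Two gaps remain. Our sharp result concerns the maximum of the KKT residual and the negative curvature. For the KKT residual alone, our bounds place the floor between orders $p^2$ and $p$. The same gap remains for the joint measure when the constraints are affine and the derivatives may fail.
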